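\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\BRR}{BR\text{-}R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}

\title{The Price of Robustness in Online Reinforcement Learning:\\ Optimal Regret Frontiers for Bayesian Risk MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that always follows a posterior risk-averse policy may never learn, while an agent that explores must depart from that policy. We determine the exchange rate between these two losses, the true regret and the robust regret, in discounted Bayesian risk-aware Markov decision processes (BR-MDPs). Consider $S$ states, $A$ actions and effective horizon $H$, and require the robust regret to stay below a curve $b(t)$ at all times. Above a polynomial burn-in, the minimax true regret is, up to logarithmic factors,
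\[
\sqrt{SAH^3T}+\sum_{t\le T}\frac{SAH^3}{b(t)} .
\]
The lower bound holds for every algorithm, and an adaptive quantile schedule attains it without knowing $T$. Averaging over the uniform Dirichlet prior gives a different law. For state-dependent rewards, robust regret $B$ forces Bayesian regret $Te^{-O(1+\sqrt B)}$, and this is attainable up to the constant in the exponent and an additive $O(\ln^2T)$. The results cover posterior quantiles, conditional value-at-risk and the posterior mean.
\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), the policy that earns rewards also determines which data are collected. When data are few, a cautious decision maker prefers a policy that does well under the unfavorable part of the posterior. The Bayesian risk-aware MDP (BR-MDP) produces such a policy by applying a risk measure in each Bellman backup. The same caution, however, can keep the agent away from the observations that would correct its estimates.

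\citet{song2026} call this tension the robustness--exploration trade-off and ask how the agent's risk attitude should change over time. They use two criteria. The \emph{true regret} compares the executed policy with the optimal policy of the environment. The \emph{robust regret} compares it with the optimal policy of the current lower-quantile BR-MDP, evaluated in that BR-MDP. For their algorithm AQ-BRMDP, they bound the prior average of both by $\widetilde O(H^2\sqrt{SAT}+SAH^3)$, where $H=1/(1-\gamma)$.

These bounds leave the trade-off itself undetermined. Raising the robustness parameter of AQ-BRMDP worsens the first bound without improving the order of the second, and no lower bound connects them. Can the robust regret be much smaller than $\sqrt T$? What does that cost, and which schedule pays the least?

We answer these questions. Our contributions are the following.
\begin{enumerate}
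\item We prove that the trade-off is unavoidable. For every algorithm and all large $T$, the worst-case true regret $R$ and robust regret $B$ satisfy $R\cdot(B+\widetilde O(S^2AH^2))\gtrsim SAH^3T$ (Theorem~\ref{thm:lower}).

\item We give a quantile schedule that attains this bound along any prescribed budget curve above the burn-in (Theorem~\ref{thm:upper} and Corollary~\ref{cor:frontier}). This determines the time-varying frontier in $S$, $A$, $H$ and $T$ up to logarithms. The guarantee holds in every fixed environment. At the balanced point it improves both leading terms of \citet{song2026} by a factor $\sqrt H$.

\item We determine the frontier for their two Bayesian criteria under the uniform Dirichlet prior (Theorem~\ref{thm:bayes}). For state-dependent rewards, reducing the per-step regret to $1/\tau$ costs robust regret $\Theta(\ln^2\tau)$.
\end{enumerate}

\subsection{Related Work}
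BR-MDPs were developed by \citet{lin2022} and \citet{wang2023}. \citet{lobo2023} study the posterior quantile backup offline, and \citet{wang2025} study online learning with conditional value-at-risk (CVaR). Our model and both regret criteria are those of \citet{song2026}, who take the pseudo-episode construction from \citet{xu2024}. They also give a two-point prior under which one fixed quantile rule has linear regret. Our lower bounds concern all algorithms, with the Dirichlet posterior as the benchmark.

For the true regret alone, the minimax rate $\sqrt{SAH^3T}$ is due to \citet{he2021}, under a slightly different definition of regret. Our hard instances are variants of theirs and those of \citet{jaksch2010}; the new step is to bound from below the loss against a benchmark that the learner's own data determine. Bonuses of order $1/N$ go back to \citet{kolter2009}. \citet{lee2025} showed that they are minimax optimal in episodic RL through an argument they call quasi-optimism. We borrow that argument and its two-term regret bound, together with the total variance bound of \citet{azar2013}. We extend these tools to a backup that is neither linear nor concave, and show that the robust regret pays only one of the two terms.

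The $\ln^2T$ order of Bayesian bandit regret is due to \citet{lai1987}; see \citet{atsidakou2023} for finite-time bounds. From this line we take the idea of integrating over near-ties, and from \citet{simchowitz2019} the clipping of small bonuses.

In a bandit with the posterior mean as the risk measure, the robust regret is the compensation studied in incentivized exploration. \citet{frazier2014} characterize the payment--reward trade-off for discounted Bayesian bandits, and \citet{wanghuang2018} prove logarithmic bounds on compensation in a frequentist model. Conservative exploration \citep{garcelon2020} and the Pareto regret frontier of \citet{lattimore2015} protect fixed baselines, whereas our benchmark moves with the posterior. We are not aware of an earlier frontier between true and robust regret.

\section{Bayesian Risk-Aware MDPs}

\subsection{Model and Regret Criteria}
\paragraph{Unknown True Environment.}
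There are $S\ge2$ states, $A\ge2$ actions, a known reward $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and a fixed initial state. The true kernel is $P$, with row $p_z$ at the pair $z=(s,a)$. Policies are stationary and deterministic. We write $V^\pi$ and $V^*$ for the true values, $\pi^*$ for an optimal policy, $P_\pi$ for the transition matrix of $\pi$, and $G_\pi:=(I-\gamma P_\pi)^{-1}$. The gaps $\Delta(s,a):=V^*(s)-r(s,a)-\gamma p_{s,a}^\top V^*$ satisfy $V^*-V^\pi=G_\pi\Delta_\pi$, where $\Delta_\pi(s):=\Delta(s,\pi(s))$.

We denote by $\Var_p(V)$ the variance of $V$ under $p$, by $\Var_\pi(V)$ the vector of these variances over the rows of $P_\pi$, and by $\one_s$ the indicator of state $s$. The span is $\spn(V):=\max V-\min V$. Inequalities and powers of vectors are componentwise.

\paragraph{Bayesian Risk Value Function.}
Each row has an independent $\mathrm{Dir}(1,\dots,1)$ prior. Let $\omega$ be a draw from the posterior of row $z$ after its first $N$ observations, and let $\rho^u$ denote the $u$-quantile. For a fixed probability measure $\mu$ on $(0,1)$, the risk backup is
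\[
\rho_{z,N}(V):=\int\rho^u(\omega^\top V)\,\mu(du).
\]
We assume that $\ell_0:=\int\ell_u\,\mu(du)$ is finite, where $\ell_u:=\ln\frac1{u(1-u)}>1$. A point mass at $\underline\alpha$ gives the $\underline\alpha$-quantile BR-MDP. The uniform laws on $(0,\underline\alpha)$ and $(0,1)$ give CVaR and the posterior mean. In all cases the backup is monotone, commutes with adding constants, and is positively homogeneous.

\paragraph{Pseudo-Episodes.}
The first pseudo-episode starts at time $1$. After each step, a new one starts with probability $1-\gamma$, independently of everything else. We say ``episode'' for short. Episode $k$ starts at time $t_k$ with visit counts $N_k(z)$, and we put $\rho_{k,z}:=\rho_{z,N_k(z)}$. The robust values are the unique solutions of
\[
U_k^\pi(s)=r(s,\pi(s))+\gamma\rho_{k,(s,\pi(s))}(U^\pi_k),\qquad
U_k^*(s)=\max_a\{r(s,a)+\gamma\rho_{k,(s,a)}(U^*_k)\}.
\]
A policy attaining the maximum is called a \emph{robust policy}. An \emph{algorithm} selects a policy $\pi_k$ at time $t_k$, using the history and possibly private randomness, and follows it throughout the episode.

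\paragraph{Two Regrets.}
With $k=k(t)$ the episode containing time $t$, the true and robust regrets are
\[
R_P(T):=\E_P\sum_{t=1}^T(V^*-V^{\pi_k})(s_t),\qquad
B_P(T):=\E_P\sum_{t=1}^T(U_k^*-U_k^{\pi_k})(s_t).
\]
Their averages over the prior are the criteria $BR(T)$ and $\BRR(T)$ of \citet{song2026}. As in that paper, planning is assumed exact. Throughout, $L_t:=\ell_0+4\ln(SAHt)$, and unnumbered constants $c,C>0$ may change between occurrences.

\subsection{Finite-sample Analysis of the Risk Backup}
The first lemma bounds the risk adjustment for any data set.

\begin{lemma}[Size of the risk adjustment]\label{lem:bias}
If $\bar p$ is the posterior mean of row $z$ after $N$ observations, then for every $V$,
\[
|\rho_{z,N}(V)-\bar p^\top V|\le2\ell_0\sqrt{\Var_{\bar p}(V)/(N+S)} .
\]
\end{lemma}

The second lemma compares the backup with the true row. Quantiles are not subadditive, so a difference of two backups cannot be bounded by a backup of the difference. Inequality \eqref{eq:C2} replaces subadditivity.

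\begin{lemma}[Approximate linearity]\label{lem:conc}
Fix a pair $z$ with true row $p$, an integer $N\ge1$, a vector $W\in[0,H]^S$, $\delta\in(0,1)$, and $L\ge\ell_0+\ln(SN/\delta)$. With probability at least $1-\delta$, the backup $\rho=\rho_{z,N}$ satisfies
\begin{align}
|\rho(W)-p^\top W|&\le C\Bigl(\sqrt{L\Var_p(W)/N}+SHL/N\Bigr),\label{eq:C1}\\
|\rho(V')-\rho(V)-p^\top(V'-V)|&\le C\Bigl(\sqrt{SL\Var_p(V'-V)/N}+SHL/N\Bigr)\label{eq:C2}
\end{align}
simultaneously for all $V,V'\in[0,2H]^S$, where $C$ is an absolute constant.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:backup}.

\section{Online RL via Harmonic Quantile Scheduling}
Our schedule has one input, a nondecreasing sequence $(\beta_t)$. In episode $k$ it solves
\begin{equation}\label{eq:alg}
V_k(s)=\max_a\Bigl\{r(s,a)+\gamma\min\Bigl(\max V_k,\ \rho_{k,(s,a)}(V_k)+\frac{\beta_{t_k}}{N_k(s,a)}\Bigr)\Bigr\},
\end{equation}
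with $\beta/0:=\infty$. The right side is a monotone $\gamma$-contraction of $[0,H]^S$ that dominates the robust Bellman operator. Hence $V_k$ is unique, value iteration converges to it, and $V_k\ge U_k^*$.

For the $\underline\alpha$-quantile benchmark, $V_k$ is exactly the optimal value of an adaptive quantile BR-MDP. Its levels are the posterior probabilities
\[
\alpha_k(z)=\Pp\Bigl(\omega^\top V_k\le\rho^{\underline\alpha}(\omega^\top V_k)+\beta_{t_k}/N_k(z)\Bigr)\in[\underline\alpha,1].
\]
The posterior of $\omega^\top V_k$ typically has width of order $N^{-1/2}$, while the shift is $\beta/N$. The level of a pair therefore returns towards $\underline\alpha$ once its count is large compared with $\beta^2$. In AQ-BRMDP, by contrast, every level tends to one. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[htbp]
\caption{Harmonic Quantile BR-MDP}\label{alg:main}
\begin{algorithmic}[1]
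\State \textbf{Input:} risk measure $\mu$ and nondecreasing sequence $(\beta_t)$
\For{$k=1,2,\dots$}
\State Form the counts $N_k$ and the Dirichlet posteriors
\State Solve \eqref{eq:alg} and let $\pi_k$ attain the maximum
\State Follow $\pi_k$ until the episode ends
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{The Worst-Case Frontier}
Lemma~\ref{lem:conc} introduces a variance term into each Bellman comparison. The next lemma removes it at the cost of a constant factor.

\begin{lemma}[Variance absorption]\label{lem:absorb}
Let $\psi(x):=x+x^2/(2H)$, let $D\in[0,2H]^S$, and let $f,d\ge0$ be vectors. At every state where
\[
D+d\le f+\gamma P_\pi D+\frac{\gamma}{6H}\Var_\pi(D),
\]
we have $\psi(D)+d\le3f+\gamma P_\pi\psi(D)$.
\end{lemma}

\begin{theorem}[Achievability]\label{thm:upper}
There are absolute constants $C_0,C$ such that the following holds. If $(\beta_t)$ is nondecreasing and $\beta_t\ge C_0SHL_t$, then Algorithm~\ref{alg:main} satisfies, for every $r$, $P$ and $T$,
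\[
B_P(T)\le CSAH\beta_TL_T^2,\qquad
R_P(T)\le CSAH\beta_TL_T^2+CH^2\sum_{t=1}^T\frac{L_t}{\beta_t}.
\]
\end{theorem}

\begin{theorem}[Unavoidable trade-off]\label{thm:lower}
Let $\gamma\ge1/2$ and let the reward be the indicator of one state. There are constants $c,C$, depending only on $\ell_0$, such that for $T\ge CS^3AHL_T^2$ every algorithm satisfies
\[
\sup_PR_P(T)\ \ge\ c\max\Bigl\{\sqrt{SAH^3T},\ \frac{SAH^3T}{\sup_PB_P(T)+S^2AH^2L_T}\Bigr\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. The difficulty in Theorem~\ref{thm:lower} is that the learner influences its own benchmark. It can stop sampling an action when that action looks poor, and then sample a rival at no robust cost. We show that this cannot work for most pairs. To learn, the agent must sample most actions at a state many times. All but one of them then meet a rival that is already well estimated, and with constant probability they look worse than that rival for a long stretch.

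For a budget curve $b$, define
\[
\mathcal R^*(T;b):=\sup_r\ \inf\Bigl\{\sup_PR_P(T):\ \sup_PB_P(t)\le b(t)\text{ for all }t\le T\Bigr\},
\]
where the infimum is over algorithms.

\begin{corollary}[Time-varying frontier]\label{cor:frontier}
Let $\gamma\ge1/2$. There are constants $c,C$, depending only on $\ell_0$, such that the following holds. Suppose that $b(t)/L_t^2$ is nondecreasing, $b(t)\ge CS^2AH^2L_t^3$ for all $t$, and $T\ge CS^3AHL_T^2$. Then
\[
\frac{c}{L_T}\Psi(T)\le\mathcal R^*(T;b)\le CL_T^3\Psi(T),\qquad
\Psi(T):=\sqrt{SAH^3T}+\sum_{t=1}^T\frac{SAH^3}{b(t)}.
\]
A single sequence $(\beta_t)$ attains the upper bound for all such $T$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For example, a budget $t^\eta$ with $0<\eta\le1/2$ gives optimal regret $T^{1-\eta}$ up to logarithms, and a larger budget does not help. The formula is also additive over time. Step $t$ is charged $SAH^3/b(t)$, which depends only on the budget available at that step. Early caution therefore has an exact price while it lasts and no further price once the budget is raised.

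\subsection{The Frontier under the Dirichlet Prior}
The hard instances above have near-ties at a scale chosen against the algorithm. Under the Dirichlet prior, a tie at scale $d$ has probability of order $d$, and the frontier changes shape.

\begin{theorem}[Bayesian frontier]\label{thm:bayes}
In this theorem, $c$ and $C$ depend only on $(S,A,\gamma,r,\mu)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $r(s,a)=r(s)$ is not constant. Then for every algorithm and every $T$,
\[
BR(T)\ge cT\exp\bigl(-C\sqrt{\BRR(T)}\bigr).
\]
\item Suppose that $s\mapsto\max_ar(s,a)$ is not constant. For every nondecreasing $b\ge0$ there is an algorithm such that, for all $T$,
\[
\BRR(T)\le b(T),\qquad BR(T)\le C\ln^2(eT)+C\sum_{t=1}^T\exp\bigl(-c\sqrt{b(t)}\bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. By part (i), bounded robust regret forces linear Bayesian regret; this includes every fixed-quantile rule. Moreover, $BR(T)\le T^{1-\eta}$ requires $\BRR(T)\ge c\eta^2\ln^2T$ for large $T$. By part (ii), a budget of order $\ln^2T$ already makes both regrets $O(\ln^2T)$. The algorithm in part (ii) alternates finite exploration phases with the robust policy.

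\section{Conclusions}
We have characterized the robustness--exploration trade-off for online BR-MDPs. In the worst case, the product of per-step true regret and cumulative robust regret is of order $SAH^3$ along the frontier, and a harmonic quantile schedule attains this. Under the Dirichlet prior, the per-step regret decays exponentially in the square root of the budget.

Some questions remain. We have not determined the worst-case frontier for budgets below $S^2AH^2$, its logarithmic factors, or its dependence on the risk level. In the Bayesian frontier, the two constants in the exponent are not matched, and the lower bound assumes rewards that depend only on the state.

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

We attach to each pair $z$ an independent infinite \emph{stack} of i.i.d.\ successors drawn from $p_z$. The $j$th play of $z$ uses the $j$th entry. Algorithms run forever, being extended arbitrarily if necessary.

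We use two standard facts. First, suppose that $\Pp$ and $\Pp'$ differ only in the law of one stack, $p$ versus $p'$, and that an event $E$ depends on that stack only through $n$ fixed entries. By Cauchy--Schwarz,
\begin{equation}\label{eq:CM}
\Pp(E)\ge\Pp'(E)^2\exp\Bigl(-n\sum_i(p'_i-p_i)^2/p_i\Bigr).
\end{equation}
Second, the sample means $\bar X_N$ of centered i.i.d.\ variables with variance $v$ form a reverse martingale. Doob's inequalities give
\begin{equation}\label{eq:MI}
\Pp\Bigl(\sup_{N\ge n}|\bar X_N|>x\Bigr)\le\frac v{nx^2},\qquad \E\sup_{N\ge n}|\bar X_N|\le2\sqrt{v/n}.
\end{equation}

\section{Proofs of Lemmas~\ref{lem:bias} and~\ref{lem:conc}}\label{app:backup}
All posterior parameters are at least one, so the posterior is log-concave. For nonconstant $V$, the variable $\omega^\top V$ therefore has a log-concave density on an interval of length $\spn(V)$.

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
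A log-concave variable with standard deviation $\sigma$ deviates from its mean by more than $x\sigma$ with probability less than $e^{1-x}$, for $x>1$ \citep[Lemma~5.17]{lovasz2007}. Its $u$-quantile is thus within $(1+\ell_u)\sigma\le2\ell_u\sigma$ of the mean. Here $\sigma^2=\Var_{\bar p}(V)/(N+S+1)$. Integrate over $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\emph{Step 1: a joint tail bound.}
Fix $f$ with $\spn(f)\le h$. Put $\tilde f=f-p^\top f$ and $v=\Var_p(f)$, and let $0<\lambda\le1/(4h)$. Write $\omega$ as a normalized vector of independent gamma variables with shapes $1+N_i$, where the $N_i$ are the successor counts. For $0\le x\le h$, Chernoff's bound gives
\[
\Pp(\omega^\top\tilde f>x\mid\text{data})\le\prod_i\bigl(1-\lambda(\tilde f_i-x)\bigr)^{-(1+N_i)} .
\]
For $y\le1/4$ we have $(1-y)^{-1}\le1+y+2y^2$ and $(1-y)^{-1}\le e^{2\max(y,0)}$. Averaging over the data and using $\lambda x\le1/4$,
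\[
\Pp(\omega^\top\tilde f>x)\le e^{2\lambda\|\tilde f\|_1}\bigl(1-\lambda x+2\lambda^2(v+x^2)\bigr)^N
\le\exp\bigl(2\lambda\|\tilde f\|_1+2N\lambda^2v-N\lambda x/2\bigr).
\]
For $x>h$ the probability is zero, and the same bounds hold for $-f$. Hence
\[
Y_f:=\tfrac12N\lambda|\omega^\top\tilde f|-2\lambda\|\tilde f\|_1-2N\lambda^2v
\]
satisfies $\Pp(Y_f>y)\le2e^{-y}$ for $y\ge0$, and so $\E e^{Y_f/2}\le3$.

\emph{Step 2: a posterior credible set.}
Apply Step 1 to $W$ with $h=H$ and to each $\one_i$ with $h=1$, taking $\lambda=\min\{1/(4h),\sqrt{L/(Nv)}\}$ in each case. With probability at least $1-\delta$, the data satisfy $\sum_f\E[e^{Y_f/2}\mid\text{data}]\le3(S+1)/\delta$. Fix such data and any $u\in(0,1)$. Put $\xi=u(1-u)/(2N)$ and $\kappa_u=1+\ell_u/L$. By Markov's inequality, with posterior probability at least $1-\xi$ all $S+1$ variables $Y_f$ are at most $C\kappa_uL$. On this set,
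\begin{equation}\label{eq:cred}
|(\omega-p)^\top f|\le C\kappa_u\Bigl(\sqrt{Lv/N}+(hL+\|\tilde f\|_1)/N\Bigr).
\end{equation}
Take $f=W$, for which $\|\tilde f\|_1\le SH$. Since $\xi<\min(u,1-u)$, the $u$-quantile of $(\omega-p)^\top W$ obeys the same bound. As $\int\kappa_u\,d\mu\le2$, this proves \eqref{eq:C1}.

For $f=\one_i$ we have $v\le p_i$ and $\|\tilde f\|_1\le1+Sp_i$. Let $D=V'-V$. On the same set, \eqref{eq:cred} and Cauchy--Schwarz give
\[
|(\omega-p)^\top D|\le\sum_i|\omega_i-p_i|\,|D_i-p^\top D|\le x_u:=C\kappa_u\Bigl(\sqrt{SL\Var_p(D)/N}+SHL/N\Bigr).
\]

\emph{Step 3: stability of quantiles.}
The last bound fails with posterior probability at most $\xi$, so
\[
\rho^{u-\xi}(\omega^\top V)-x_u\le\rho^u(\omega^\top V')-p^\top D\le\rho^{u+\xi}(\omega^\top V)+x_u .
\]
A unimodal density on an interval of length $\spn(V)$ is at least $\min(u',1-u')/\spn(V)$ at its $u'$-quantile. For $|u'-u|\le\xi$, this is at least $u(1-u)/(2\spn(V))$. Therefore $|\rho^{u\pm\xi}(\omega^\top V)-\rho^u(\omega^\top V)|\le\spn(V)/N\le2H/N$, which also holds for constant $V$. Integrating over $\mu$ proves \eqref{eq:C2}.
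\end{proof}

\section{Proofs of Lemma~\ref{lem:absorb} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Redefine $\psi$ beyond $2H$ to be linear with slope $3$. Then $\psi$ is convex on $[0,\infty)$, $\psi(0)=0$ and $1\le\psi'\le3$. Hence
\[
\psi(D)+d\le\psi(D+d)\le3f+\gamma\psi(P_\pi D)+\frac\gamma{2H}\Var_\pi(D)=3f+\gamma P_\pi\psi(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma_\pi^2=\Var_\pi(V^*)$. Since $V^*-P_\pi V^*\le1+\Delta_\pi$, we have $\sigma^2_\pi\le(P_\pi-I)(V^*)^2+2H(1+\Delta_\pi)$. Also $G_\pi(P_\pi-I)=(1-\gamma)G_\pi P_\pi-I$ and $G_\pi\Delta_\pi\le H$. Thus every policy satisfies
\begin{equation}\label{eq:totvar}
G_\pi\sigma^2_\pi\le5H^2 .
\end{equation}

Call an episode starting at time $t$ \emph{good} if \eqref{eq:C1} and \eqref{eq:C2} hold, with $W=V^*$ and $L=L_t$, for every visited pair at its current count. Apply Lemma~\ref{lem:conc} with $\delta=1/(SAt^3)$ to all pairs and all $N\le t$. The probability that a bad episode starts at time $t$ is then at most $t^{-2}$. Given the past, an episode costs at most $H^2$ in expectation. Bad episodes therefore add at most $2H^2$ to either regret.

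Fix a good episode starting at time $t$, and write $\beta=\beta_t$, $\pi=\pi_k$ and $\lambda=C_1L_t/\beta$. Choose $C_1$ and then $C_0$ large. Then $\lambda\le1/(15H)$, and by the AM--GM inequality every row with count $N\ge1$ satisfies
\begin{equation}\label{eq:offset}
\begin{aligned}
|\rho(V^*)-p^\top V^*|&\le\lambda\Var_p(V^*)+\frac\beta{2N},\\
|\rho(V')-\rho(V)-p^\top(V'-V)|&\le\frac{\Var_p(V'-V)}{6H}+\frac\beta{2N}.
\end{aligned}
\end{equation}

\emph{Step 1: $V_k$ is nearly optimistic.}
Let $D=(V^*-V_k)_+$, so that $V_k\ge V^*-D$. For a visited row, monotonicity and \eqref{eq:offset} give
\[
\rho(V_k)+\beta/N\ge p^\top(V^*-D)-\lambda\Var_p(V^*)-\Var_p(D)/(6H).
\]
For every row, $\max V_k\ge p^\top(V^*-D)$. Using the action $\pi^*(s)$ in \eqref{eq:alg}, we obtain
\[
D\le\lambda\sigma_{\pi^*}^2+\gamma P_{\pi^*}D+\frac\gamma{6H}\Var_{\pi^*}(D).
\]
Lemma~\ref{lem:absorb} and \eqref{eq:totvar} yield $V^*-V_k\le\varepsilon_t:=15\lambda H^2\le H$.

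\emph{Step 2: the robust gap.}
Put $f(s)=\min\{H,\beta/N_k(s,\pi(s))\}$ and $D=V_k-U_k^\pi\in[0,H]^S$. Then
\[
D\le2f+\gamma P_\pi D+\frac\gamma{6H}\Var_\pi(D).
\]
This is trivial where $f=H$, and follows from \eqref{eq:alg} and \eqref{eq:offset} elsewhere. By Lemma~\ref{lem:absorb}, $F=\psi(D)$ satisfies
\begin{equation}\label{eq:F}
F\le5H,\qquad F\le6f+\gamma P_\pi F .
\end{equation}
Since $V_k\ge U_k^*$, we have $U_k^*-U_k^\pi\le F$. No term in $\varepsilon_t$ appears here.

\emph{Step 3: the true gap.}
Now let $D=V_k-V^*+\varepsilon_t\in[0,2H]^S$ and $e=\lambda\sigma_\pi^2+(1-\gamma)\varepsilon_t$. At each state, $D+\Delta_\pi=V_k+\varepsilon_t-r(\cdot,\pi(\cdot))-\gamma P_\pi V^*$. This is at most $2H$, which handles the states where $f=H$. Using \eqref{eq:alg} and \eqref{eq:offset} at the other states gives
\[
D+\Delta_\pi\le2f+e+\gamma P_\pi D+\frac\gamma{6H}\Var_\pi(D).
\]
By Lemma~\ref{lem:absorb}, $F=\psi(D)+G_\pi\Delta_\pi-3G_\pi e$ also satisfies \eqref{eq:F}. By \eqref{eq:totvar}, $3G_\pi e\le4\varepsilon_t$. Hence $V^*-V^\pi\le F+4\varepsilon_t$.

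\emph{Step 4: summation.}
Let $Z_k=\min\{H,\sum_jf(s_j)\}$, where the sum is over the whole of episode $k$. Start at any time $i$ in that episode and iterate the second inequality in \eqref{eq:F} along the trajectory, reading $\gamma$ as the probability that the episode continues. Stop at the first $j$ with $f(s_i)+\dots+f(s_j)>H$, and use $F(s_j)\le5H$ there. Optional stopping gives
\[
F(s_i)\le11\,\E[Z_k\mid\text{history at time }i].
\]
Let $M$ be the largest length among the first $T$ episodes. The $F$-terms of good episodes thus contribute at most $11\,\E[M\sum_{k:t_k\le T}Z_k]$ to either regret.

Let $\nu_k(z)$ be the number of plays of $z$ in episode $k$. Since $\beta_T\ge H$, we have $Z_k\le\beta_T\sum_z\min\{1,\nu_k(z)/N_k(z)\}$, with $0/0:=0$. Since $\min(1,x)\le\log_2(1+x)$, these terms telescope:
\[
\sum_{k:t_k\le T}Z_k\le\beta_TSA\bigl(1+\log_2(T+M)\bigr).
\]
The tail bound $\Pp(M>j)\le Te^{-j/H}$ for integers $j$ gives $\E[M(1+\log_2(T+M))]\le CHL_T^2$. This proves the bound on $B_P(T)$.

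Finally, an episode starts at a given time $t\ge2$ with probability $1/H$ and has mean length $H$. The terms $4\varepsilon_{t_k}$ therefore contribute at most $4H^2+4\sum_{t\le T}\varepsilon_t$. This proves the bound on $R_P(T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $L=L_T$, $R=\sup_PR_P(T)$ and $B=\sup_PB_P(T)$. Step 2 below defines a constant $u_0\in(0,1/16)$ that depends only on $\ell_0$. Put $\zeta=e^{-5}u_0^2/2$ and $m=\lfloor\zeta T/(7S)\rfloor$. Call an integer $n$ \emph{admissible} if
\[
C_2S^2HL^2\le n\le m/5,
\]
where $C_2$ is large in terms of $\ell_0$. Fix such an $n$, and set $q=1/(4H)\le1/8$ and $\varepsilon=\sqrt{q/n}$. Increasing $C_2$ makes both $\varepsilon/q$ and $SL/(n\varepsilon)$ as small as we wish.

\paragraph{The instances.}
Let $g$ be the rewarding state. From $g$, every action stays with probability $1-q$, and otherwise moves to a uniformly chosen other state. From $i\ne g$, action $a$ moves to $g$ with probability $q_{i,a}$, and otherwise stays. Draw the instance independently across $i$ as follows. With probability $1/2$, state $i$ is \emph{flat}, meaning that all $q_{i,a}$ equal $q$. Otherwise one uniformly chosen action is \emph{planted}, with $q_{i,a}=q+\varepsilon$, and the rest have $q$.

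In every instance, the expected wait for the next entry into $i$ is at most $2S/q$. The first $m$ visits to $i$ need at most $1+2qm$ entries in expectation. The $m$th visit therefore has expected time at most $m+(1+2qm)2S/q\le7Sm$, and
\begin{equation}\label{eq:time}
\Pp(\text{the $m$th visit to $i$ occurs after time $T$})\le\zeta .
\end{equation}
Let $\mathcal M_{i,a}$ be the event that $a$ is used fewer than $4n$ times in the first $m$ visits to $i$. Let $u_{i,a}=\Pp(\mathcal M_{i,a}\mid i\text{ flat})$, and let $\bar u$ be the average of these numbers. We will use the increasing function
\[
\Lambda(x)=\frac{\gamma x}{1-\gamma+\gamma x},\qquad\text{which has }\Lambda'\ge H/8\text{ on }[0,4q].
\]

\paragraph{Step 1: if $\bar u>u_0$, then $R\ge cT\sqrt{H^3/n}$.}
The event $\mathcal M_{i,a}$ depends on the stack of $(i,a)$ only through its first $4n$ entries. By \eqref{eq:CM}, it has probability at least $e^{-5}u_{i,a}^2$ when $a$ is planted at $i$. In that case $V^*(i)=\Lambda(q+\varepsilon)V^*(g)$, whereas $V^\pi(i)\le\Lambda(q)V^*(g)$ if $\pi(i)\ne a$. Since $V^*(g)\ge H/2$, each visit to $i$ that avoids $a$ costs at least $H^2\varepsilon/16$. On $\mathcal M_{i,a}$, at least $m/5$ of the first $m$ visits avoid $a$. By \eqref{eq:time} and Jensen's inequality,
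\[
R\ge\frac{S-1}2\,(e^{-5}\bar u^2-\zeta)\,\frac m5\,\frac{H^2\varepsilon}{16}\ge cT\sqrt{H^3/n}.
\]

\paragraph{Step 2: if $\bar u\le u_0$, many actions are played while they look inferior.}
Condition on $i$ being flat. For an action $a$, let $\Xi^a_N+Nq$ be the number of $g$'s among the first $N$ entries of its stack, and put $\hat q_a(N)=\rho_{(i,a),N}(\one_g)$. The posterior mean of the probability of $g$ is within $S/N$ of its empirical frequency. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:qhat}
|\hat q_a(N)-q-\Xi^a_N/N|\le5\ell_0\varepsilon\qquad\text{if }N\ge n\text{ and }\Xi^a_N/N\le q .
\end{equation}

Call $a$ \emph{typical} if $|\Xi^a_N|/N\le4\varepsilon$ for all $N\ge n$. By \eqref{eq:MI}, this has probability at least $15/16$. With $K=24+40\ell_0$, call $a$ \emph{unlucky} if $\Xi^a_N-\Xi^a_n\le-Kn\varepsilon$ for all $N\in[2n,4n]$. If entries $n+1,\dots,4n$ had success probability $q-(K+3)\varepsilon$, Kolmogorov's inequality would make $a$ unlucky with probability at least $2/3$. By \eqref{eq:CM}, the actual probability is at least $c_1:=\frac49e^{-4(K+3)^2}$. Set $u_0=c_1/16$.

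Let $\mathcal E_a$ be the event that $a$ reaches $n$ plays at $i$, that $|\Xi^a_n|\le4n\varepsilon$, and that some typical action $a'\ne a$ at $i$ reached $n$ plays earlier. Among the typical actions that reach $n$ plays, all but the earliest satisfy $\mathcal E_a$. Since $A\ge2$,
\[
\sum_a\Pp(\mathcal E_a)\ge\sum_a\Bigl(\frac{15}{16}-u_{i,a}\Bigr)-1\ge\frac{7A}{16}-\sum_au_{i,a}.
\]
The event $\mathcal E_a$ does not involve the entries of $a$'s stack after the $n$th. It is therefore independent of $a$ being unlucky.

Let $\mathcal G$ be the event that \eqref{eq:C2} holds for all pairs and all $N\le T$, and that each of the first $T$ episodes has length at most $n$. Then $\Pp(\mathcal G^c)\le T^{-2}+T\gamma^n\le\zeta$. Call $(i,a)$ \emph{paying} if $i$ is flat, $a$ is unlucky, $\mathcal E_a\cap\mathcal M_{i,a}^c\cap\mathcal G$ holds, and the $m$th visit to $i$ occurs by time $T$. Removing the conditioning, the expected number of paying pairs is at least
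\[
\frac{(S-1)A}2\Bigl(\frac{7c_1}{16}-2\bar u-2\zeta\Bigr)\ge cSA .
\]

For a paying pair, plays $3n+1,\dots,4n$ occur by time $T$. At the start of the episode containing any such play, the count of $a$ lies in $[2n,4n]$ and the count of $a'$ is at least $n$. At these counts $\Xi^a_N/N\le-(5+10\ell_0)\varepsilon$, so \eqref{eq:qhat} gives
\begin{equation}\label{eq:sep}
\hat q_a+\varepsilon\le\hat q_{a'}\le2q .
\end{equation}

\paragraph{Step 3: if $\bar u\le u_0$, then $B\ge c'SA\sqrt{H^3n}$.}
Suppose that $\mathcal G$ holds and that some action at $g$ has count at least $n_1=\lceil CSHL\rceil$ at the start of episode $k$. Inequality \eqref{eq:C2} with $V=0$ and $V'=H\one_g$ gives $\rho(\one_g)\ge1-2q$ for that action. Since $U_k^*\ge U_k^*(g)\one_g$, we get $U_k^*(g)\ge1+\gamma(1-2q)U_k^*(g)$, and hence $U_k^*(g)\ge H/2$.

The count condition holds in every episode that starts after the $(An_1)$th visit to $g$. The first such episode starts at expected time at most $7An_1$, by the argument for \eqref{eq:time}. Discard the plays of Step 2 that occur before it. For large $C_2$, at least $cSAn$ plays remain in expectation.

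Fix a remaining play, made by the policy $\pi$, and let $U$ be $U_k^*$ or $U_k^\pi$. Then $U$ is largest at $g$, because $U\le\gamma\max U$ elsewhere. The vectors $U$ and $U(i)+(U(g)-U(i))\one_g$ agree on $\{i,g\}$, which supports the true rows at $i$. By \eqref{eq:C2} and positive homogeneity, the backups of both $a$ and $a'$ satisfy
\[
|\rho(U)-U(i)-(U(g)-U(i))\hat q|\le CSHL/n .
\]
Substituting into the Bellman equations and using $U_k^\pi(g)\le U_k^*(g)$,
\[
U_k^\pi(i)\le\Lambda(\hat q_a)U_k^*(g)+\frac{CSH^2L}n,\qquad
U_k^*(i)\ge\Lambda(\hat q_{a'})U_k^*(g)-\frac{CSH^2L}n .
\]
By \eqref{eq:sep}, the robust gap is at least $H^2\varepsilon/16-CSH^2L/n\ge H^2\varepsilon/32$. Summing over the remaining plays proves the claim.

\paragraph{Step 4: choice of $n$.}
The assumption on $T$ makes $n_*=\lceil3m/(8A)\rceil$ admissible. At most $2A/3$ actions can each be used $4n_*$ times in $m$ visits, so $\bar u\ge1/3$ for this choice. Step 1 gives $R\ge cT\sqrt{H^3/n_*}\ge c\sqrt{SAH^3T}$.

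Now let $n$ be the least integer with $n\ge C_2S^2HL^2$ and $c'SA\sqrt{H^3n}>B$. Then $SA\sqrt{H^3n}\le C(B+S^2AH^2L)$. If $n\le n_*$, Step 3 forces $\bar u>u_0$, and Step 1 gives $R\ge cT\sqrt{H^3/n}$. If $n>n_*$, the same inequality follows from the one for $n_*$. This proves the second bound.\qed

\section{Proof of Corollary~\ref{cor:frontier}}\label{app:cor}
With the constants of Theorem~\ref{thm:upper}, take
\[
\beta_t=\min\Bigl\{\frac{b(t)}{CSAHL_t^2},\ C_0SHL_t+\sqrt{\frac{Ht}{SA}}\Bigr\}.
\]
This sequence is nondecreasing and at least $C_0SHL_t$. Theorem~\ref{thm:upper} gives $B_P(t)\le b(t)$ for all $t$, and $R_P(T)\le CL_T^3(S^2AH^2+\Psi(T))$. Since $T\ge S^3AH$, we have $S^2AH^2\le\sqrt{SAH^3T}$, which proves the upper bound.

For the lower bound, take the reward of Theorem~\ref{thm:lower} and any algorithm that meets the budget. Let $R=\sup_PR_P(T)$, and let $T_0=CS^3AHL_T^2\le T$, with $C$ from that theorem. First, $R\ge c\sqrt{SAH^3T}$. The terms of the sum in $\Psi(T)$ with $t<T_0$ total at most $T_0H/S\le CL_T\sqrt{SAH^3T}$. For $T_0\le t\le T$, Theorem~\ref{thm:lower} at horizon $t$ gives $SAH^3/b(t)\le CR/t$. Summing yields $\Psi(T)\le CL_TR$.\qed

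\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}
Constants in this section may depend on $(S,A,\gamma,r,\mu)$. The prior is normalized Lebesgue measure on a product of simplices.

\subsection{Proof of Part (i)}
Put $\tau=T/BR(T)$. It suffices to prove that $\BRR(T)\ge c\ln^2\tau$ whenever $\tau$ exceeds a large constant.

\paragraph{Step 1: a family of near-ties.}
Let $g$ maximize $r$ and let $o$ minimize it. The prior backup $\rho_0$ satisfies $\rho_0(r)>\min r$. We can thus choose strictly positive probability vectors with $(p^-)^\top r<(p^+)^\top r<\rho_0(r)$.

Any fixed policy is strictly suboptimal at every state near the kernel that gives its rows $p^-$ and all other rows $p^+$. Hence $BR(T)\ge BR(1)\ge c$, and so $T\ge c\tau$.

For $j\in\{1,2\}$, let $\pi^j$ use action $j$ at $g$ and action $1$ elsewhere. Let $P^0$ have row $p^+$ at the pairs used by these two policies and row $p^-$ at all others. Under $P^0$, both policies have value $V^0=r+\gamma H(p^+)^\top r$, and every other policy is strictly worse at every state. Choose $\kappa>0$ and a small neighborhood $\mathcal N$ of $P^0$ on which:
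\begin{itemize}
\item all transition probabilities are at least $c$;
\item $V^{\pi^j}\ge V^0-\kappa$, and $V^\pi\le V^0-3\kappa$ for every $\pi\notin\{\pi^1,\pi^2\}$;
\item the rows of $\pi^1$ and $\pi^2$ satisfy $p_z^\top r\ge(p^+)^\top r-\kappa/(4H)$;
\item moving row $(g,j)$ in the direction $\one_g-\one_o$ increases $V^{\pi^j}(g)$ at a rate in $[c,C]$.
\end{itemize}
The last condition can be met because the rate is $\gamma G_{\pi^j}(g,g)(V^{\pi^j}(g)-V^{\pi^j}(o))$.

Let $\Gamma(P)=V^{\pi^1}(g)-V^{\pi^2}(g)$. Fix a neighborhood $\mathcal N'$ of $P^0$ whose closure is interior to $\mathcal N$. By Fubini's theorem, $\mathcal Z_d=\{P\in\mathcal N':|\Gamma(P)|\le d\}$ has prior mass at least $cd$ for small $d$.

\paragraph{Step 2: anchoring the benchmark.}
Let $\mathcal D$ be the event that
\begin{equation}\label{eq:anchor}
\rho_{z,N}(r)\ge(p^+)^\top r-\kappa/H
\end{equation}
for all $z=(s,1)$ with $s\ne g$ and all $N\ge0$. We claim that $\Pp_P(\mathcal D)\ge c_2>0$ on $\mathcal N$.

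For each such stack, require that the first $M$ entries equal $g$, and that for every $J$ the rewards of the next $J$ entries sum to at least $Jp_z^\top r-(M+J)\kappa/(4H)$. For a large constant $M$, this has probability at least $c^M/2$ by Hoeffding's inequality and a union bound. For $N\le M$, the extra counts at $g$ increase $\omega^\top r$ stochastically, so $\rho_{z,N}(r)\ge\rho_0(r)$. For $N>M$, the empirical mean is at least $(p^+)^\top r-\kappa/(2H)$, and Lemma~\ref{lem:bias} gives \eqref{eq:anchor}. This proves the claim.

If $\mathcal D$ holds and one of the rows $(g,1),(g,2)$ also satisfies \eqref{eq:anchor} in episode $k$, then the robust Bellman operator maps $V^0$ to at least $V^0-\kappa/H$. Consequently,
\begin{equation}\label{eq:Ustar}
U_k^*\ge V^0-\kappa .
\end{equation}

Define $\mathrm{err}_z(n)=\sup_{N\ge n}\sup_{V\in[0,H]^S}|\rho_{z,N}(V)-p_z^\top V|$. By Lemma~\ref{lem:bias} and \eqref{eq:MI}, $\E\,\mathrm{err}_z(n)\le C/\sqrt n$. If all rows of a policy $\pi$ have error at most $x$ at their current counts, then $\|U_k^\pi-V^\pi\|_\infty\le Hx$.

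\paragraph{Step 3: the action sampled second must be sampled often.}
Fix $d\in[\tau^{-1/8},\tau^{-1/16}]$. Put $n_0=\lceil d^{-2}\rceil$ and $n=\lceil\theta d^{-2}\ln\tau\rceil$, with a small constant $\theta$ chosen below. Write $j'=3-j$. Let $\mathcal F_j$ be the event that $\mathcal D$ holds, that $(g,j')$ does not reach $n_0$ plays before $(g,j)$ does, and that $\mathrm{err}_z(n_0)\le Kd$ for all $z\ne(g,j')$.

For a large constant $K$, we have $\Pp_P(\mathcal F_1\cup\mathcal F_2)\ge c_2/2$. For each $P\in\mathcal Z_d$, let $j$ be the first index with $\Pp_P(\mathcal F_j)\ge c_2/4$. Define $P^\pm\in\mathcal N$ by adding $\pm K'd(\one_g-\one_o)$ to row $(g,j')$. For a large constant $K'$,
\begin{equation}\label{eq:pm}
\begin{aligned}
&(2HK+1)d\le V^{\pi^j}(g)-V^{\pi^{j'}}(g)\le C_3d&&\text{under }P^-,\\
&V^{\pi^{j'}}(g)-V^{\pi^j}(g)\ge d&&\text{under }P^+ .
\end{aligned}
\end{equation}
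Each map $P\mapsto P^\pm$ is a translation on each of two pieces. It therefore pushes the prior on $\mathcal Z_d$ forward to at most twice the prior. The event $\mathcal F_j$ involves only the first $n_0$ entries of the modified stack, so \eqref{eq:CM} gives $\Pp_{P^-}(\mathcal F_j)\ge c_3>0$.

Let $\mathcal M$ be the event that $(g,j')$ is played fewer than $2n$ times by time $T$. Suppose that $\Pp_{P^-}(\mathcal M)\ge c_3/2$. For small $\theta$, \eqref{eq:CM} gives $\Pp_{P^+}(\mathcal M)\ge c\tau^{-1/4}$. Except with probability $e^{-cT}$, state $g$ is visited at least $cT$ times. Under $P^+$, each visit that avoids $j'$ costs at least $d$. Since $T\ge c\tau$ and $n\le C\tau^{1/4}\ln\tau$, it follows that $R_{P^+}(T)\ge c\tau^{-1/4}dT$.

If this happened on half of $\mathcal Z_d$, we would have $BR(T)\ge cd^2\tau^{-1/4}T\ge c\tau^{-1/2}T>T/\tau$, a contradiction. Hence $\Pp_{P^-}(\mathcal F_j\setminus\mathcal M)\ge c_3/2$ on at least half of $\mathcal Z_d$.

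\paragraph{Step 4: each scale costs $\ln\tau$.}
Take such a $P$ and work under $P^-$. The bound $\mathrm{err}_{(g,j')}(n)\le Kd$ fails with probability at most $C/\sqrt{\theta\ln\tau}$. So with probability at least $c_3/4$, this bound and $\mathcal F_j$ hold, and plays $n+1,\dots,2n$ of $(g,j')$ occur by time $T$.

Discard the plays in the episode containing the $n$th play; their expected number is at most $H$. Also discard the plays in episodes whose policy has a row with count below $n_0$. Each such episode plays such a row with probability at least $\gamma c$, which can happen in at most $SAn_0$ episodes. Their expected total length is thus at most $Cn_0$. For large $\tau$, at least $cn$ plays remain in expectation.

At a remaining play, all rows of the current policy $\pi$ have error at most $Kd$. So does row $(g,j)$, because it reached $n_0$ plays first. If $\pi\ne\pi^{j'}$, then \eqref{eq:Ustar} gives $(U_k^*-U_k^\pi)(g)\ge2\kappa-HKd\ge d$. If $\pi=\pi^{j'}$, then all rows of $\pi^j$ also have error at most $Kd$, and \eqref{eq:pm} gives $(U_k^*-U_k^\pi)(g)\ge d$. Therefore $B_{P^-}(T)\ge cnd\ge c\,d^{-1}\ln\tau$.

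Integrating over $P$, the kernels with $d\le|\Gamma|\le C_3d$ contribute at least $c\ln\tau$ to $\BRR(T)$. These sets are disjoint along a geometric sequence of $d$ with ratio $2C_3$. The range of $d$ contains at least $c\ln\tau$ such values, so $\BRR(T)\ge c\ln^2\tau$.\qed

\subsection{Proof of Part (ii)}
\paragraph{Step 1: small gaps are rare.}
Let $\Delta_{\min}$ be the minimum over $s$ of the second smallest of the gaps $\Delta(s,\cdot)$, and let $p_{\min}$ be the smallest entry of $P$. Under the prior,
\begin{equation}\label{eq:rare}
\Pp(\Delta_{\min}\le x)+\Pp(p_{\min}\le x)\le Cx .
\end{equation}
Only the first term needs an argument. If $\Delta_{\min}\le x$, some pair $z=(s,a)$ has gap at most $x$ while another action is optimal at $s$. Then $V^*$ equals the optimal value $W$ of the MDP with $z$ deleted, and $W$ is independent of $p_z$. The Bellman equation gives $2\spn(V^*)\ge\spn(\max_ar(\cdot,a))>0$. Given $W$ with such a span, $p_z^\top W$ has a bounded density, and it must fall in an interval of length $x/\gamma$ determined by $W$. This proves \eqref{eq:rare}. In particular, $\pi^*$ is almost surely unique.

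\paragraph{Step 2: one exploration phase.}
Fix a large integer $\tau$ and put $w(N)=C_4\sqrt{\ln(\tau(N+1))/(N+1)}$, which is nonincreasing. Apply Lemma~\ref{lem:conc} with $\delta=1/(SA\tau^6(N+1)^2)$. For large $C_4$, there is an event $\mathcal E$ of probability at least $1-\tau^{-6}$ on which, for all pairs, all $N\ge0$ and all $V,V'\in[0,2H]^S$,
\begin{equation}\label{eq:w}
\begin{aligned}
|\rho(V)-p^\top V|&\le w(N),\\
|\rho(V')-\rho(V)-p^\top(V'-V)|&\le\frac{\Var_p(V'-V)}{6H}+w(N)^2 .
\end{aligned}
\end{equation}
Both bounds are trivial when $w(N)\ge4H$, which covers small $N$.

At each episode start, a \emph{phase with parameter $\tau$} solves
\[
V_k(s)=\max_a\min\bigl\{2H,\ r(s,a)+3w(N_k(s,a))+\gamma\rho_{k,(s,a)}(V_k)\bigr\}
\]
and takes a maximizing policy $\pi$. If all rows of $\pi$ have count at least $\tau^3$, the phase ends at once. Otherwise it executes $\pi$. It also ends after executing $\tau^5$ episodes. The phase may begin with any data already collected.

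\paragraph{Step 3: a phase costs $O(\ln^2\tau)$ in both regrets.}
Fix $P$ and an episode of the phase in which \eqref{eq:w} holds at the current counts. Write $w_\pi(s)=w(N_k(s,\pi(s)))$. Comparing Bellman operators gives
\begin{equation}\label{eq:sandwich}
V_k\ge V^*,\quad V_k\ge U_k^*,\quad V_k-V^\pi\le4G_\pi w_\pi,\quad V_k-U_k^\pi\le5G_\pi w_\pi .
\end{equation}
Let $\pi'$ be a robust policy and put $Y=V_k-2U_k^*+V^{\pi'}$. Where $V_k=2H$, we have $Y\ge0$. Elsewhere the bonus $3w$ covers the backup errors of $V_k$ and $2U_k^*$, so $Y\ge\gamma P_{\pi'}Y$. Hence $Y\ge0$ everywhere, and
\[
V^*-V^{\pi'}\le2(V_k-U_k^*)\le10\,G_\pi w_\pi .
\]

Define the nonincreasing function
\[
f(N)=w(N)\,\mathbb I\{w(N)>\Delta_{\min}/(20H)\}+w(N)^2,
\]
and put $f_\pi(s)=f(N_k(s,\pi(s)))$, $J=20\,G_\pi f_\pi$ and $F=\psi(U_k^*-U_k^\pi)$. We claim that $V^*-V^\pi\le J$ and $F\le J$.

At a state where $\pi$, $\pi'$ and $\pi^*$ do not all agree, one of $\pi,\pi'$ takes a suboptimal action, so $\Delta_{\min}\le10\,G_\pi w_\pi$ there. Since $G_\pi w_\pi\le G_\pi f_\pi+\Delta_{\min}/20$, we get $G_\pi w_\pi\le2G_\pi f_\pi$ at that state. Both claims then follow there from \eqref{eq:sandwich} and $\psi(x)\le2x$.

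At any other state, $V^*-V^\pi=\gamma P_\pi(V^*-V^\pi)$. Also $F\le3w_\pi^2+\gamma P_\pi F$ there, by \eqref{eq:w} and Lemma~\ref{lem:absorb}. Since $J=20f_\pi+\gamma P_\pi J$, neither $V^*-V^\pi-J$ nor $F-J$ can have a positive maximum. This proves the claim.

Thus an episode starting at $x$ costs at most $20(G_\pi^2f_\pi)(x)$ in expectation, in either regret. Let $h(x,s)$ be the probability that it visits $s$. Then $G_\pi(x,s)\le Hh(x,s)$ and $h(x,y)h(y,s)\le h(x,s)$, so $G_\pi^2(x,s)\le SH^2h(x,s)$. An episode that plays a pair increases its count. The expected total cost of these episodes is therefore at most
\[
C\sum_{N<\tau^5}f(N)\le\frac{C\ln\tau}{\Delta_{\min}}+C\ln^2\tau .
\]
Episodes in which \eqref{eq:w} fails add at most $H^2\tau^5\tau^{-6}$, and the expected cost of the phase never exceeds $H^2\tau^5$. By \eqref{eq:rare}, $\E\min\{\tau^5,1/\Delta_{\min}\}\le C\ln\tau$. The prior average of either cost is thus at most $C\ln^2\tau$.

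\paragraph{Step 4: after the phase, the robust policy stays optimal.}
Suppose that $\Delta_{\min},p_{\min}\ge1/\tau$. Each executed episode plays a row with count below $\tau^3$ with probability at least $\gamma/\tau$. The expected number of executed episodes is therefore at most $SA\tau^4/\gamma$. By Markov's inequality and \eqref{eq:rare}, the following all hold with probability at least $1-C/\tau$: the two lower bounds just assumed, the event $\mathcal E$, and termination by the first rule. Call the phase \emph{successful} in this case.

At the end of a successful phase, \eqref{eq:sandwich} gives $0\le V_k-V^\pi\le\eta:=4Hw(\tau^3)$. For large $\tau$ we have $\eta<\Delta_{\min}/4$. Hence $\pi=\pi^*$ and $V^*\le V_k\le V^*+\eta<2H$. For a suboptimal pair $z=(s,a)$, put $x=r(z)+\gamma\rho_{k,z}(V^*)-V^*(s)$ and $w=w(N_k(z))$. The equation for $V_k$ gives $x+3w\le\eta$, while \eqref{eq:w} gives $x\le w-\Delta_{\min}$. Together these imply $x\le-\Delta_{\min}/2$.

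While only $\pi^*$ is played, the posteriors of suboptimal pairs do not change, and $\|U^{\pi^*}-V^*\|_\infty\le\eta$ by \eqref{eq:w}. Each suboptimal pair then satisfies
\[
r(z)+\gamma\rho_{k,z}(U^{\pi^*})-U^{\pi^*}(s)\le-\Delta_{\min}/2+2\eta<0 .
\]
So $\pi^*$ is the unique robust policy. By induction over episodes, following the robust policy after a successful phase incurs no true regret.

\paragraph{Step 5: scheduling the phases.}
Let $\tau_j=\tau_0^{2^j}$ for a large integer $\tau_0$. By Step 3, phases $0,\dots,j$ together cost at most $C_5\ln^2\tau_j$. Say that phase $j$ is \emph{released} at time $t$ if $C_5\ln^2\tau_j\le b(t)$ and $\tau_j\le t^2$. At each episode start, the algorithm continues the earliest released phase that has not ended. If there is none, it follows the robust policy.

The robust policy has zero robust regret, so $\BRR(T)\le b(T)$. The phases contribute at most $4C_5\ln^2T$ to $BR(T)$.

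Consider an episode that starts at time $t$ outside the phases, and let $j$ be the last index released by then. Its policy is optimal unless phase $j$ was unsuccessful. Since phase $j+1$ is not released and $\tau_{j+1}=\tau_j^2$, that failure has probability at most
\[
C/\tau_j\le C/t+C\exp\bigl(-c\sqrt{b(t)}\bigr).
\]
If no phase is released, the right side is at least one for large $C$. Such an episode costs at most $H^2$ in expectation. Summing over $t\le T$ completes the proof.\qed

\end{document}
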